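# Sharing One Ranking Among Many Labels: A Sharp Square-Root Law for the AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

When one ranking is evaluated against $K$ binary labels, a Pareto optimal solution may serve one label and ignore the rest. How much can be promised to *all* labels at once? Call a label's *share* the fraction of its best possible AUC advantage over chance that it retains. We prove that when the class-probabilities are independent or positively associated, any shares $t_1,\dots,t_K$ with $\sum_k t_k^2\le 3/\pi$ can be met simultaneously, and that $3/\pi$ is the best constant. Under independence, one fixed function of the per-label ranks delivers any positive shares strictly inside this budget *exactly*, whatever the priors and noise levels. For deterministic labels, unweighted loss aggregation guarantees only $\Theta(1/K)$, while label aggregation is minimax optimal. For stochastic labels, neither guarantees a positive share. The main tool is a sharp analogue of the entropy power inequality for Gini's mean difference.

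## 1 Introduction

In bipartite ranking, a scorer is judged by its area under the ROC curve (AUC) against a binary label. A deployed ranking often answers to several labels, such as relevance, engagement and freshness, and so has one AUC for each.

Lukasik et al. (2025) derived the Bayes-optimal scorers of two methods for this setting, *loss aggregation* and *label aggregation*. They found that loss aggregation can make one label a *dictator* while remaining Pareto optimal. Their experiments therefore report the smallest per-label AUC, and they suggest maximizing it directly as future work. They give no lower bound on this quantity. This raises a question that precedes the choice of method: *how much of its AUC can every label keep, when all must share one ranking?*

If the labels are independent, choosing a dictator at random leaves each with a fraction $1/K$ of its advantage over chance. We show that each can keep $\sqrt{3/(\pi K)}$, because it is the *squares* of these fractions that draw on a common budget. Ten labels can each keep 30%, rather than 10%. A primary label can keep 90% while three others keep 21% each.

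| Scorer | Deterministic labels | Stochastic labels | Result |
|---|---|---|---|
| Loss aggregation | $\Theta(1/K)$ | $0$ | 6.1 |
| Label aggregation | $2\binom{2K}{K}4^{-K}\sim 2/\sqrt{\pi K}$ | $0$ | 6.1 |
| Rank averaging | $\ge(1-o(1))\sqrt{3/(\pi K)}$ | $\sim\sqrt{3/(\pi K)}$ | 4.1, 5.2 |
| Best scorer | $2\binom{2K}{K}4^{-K}$ | $\ge\sqrt{3/(\pi K)}$, asymptotically tight | 4.1, 6.1 |

*Table 1: The smallest share among $K\ge2$ labels, in the worst case over distributions with independent class-probabilities. The first three rows use equal weights.*

Our contributions are as follows (see Table 1).

1. We prove a square-root law for per-label AUCs with the optimal constant, through a new inequality for sums of independent random variables (§4).
2. We construct distribution-free scorers that attain the law (§5).
3. We determine the worst-case guarantees of loss and label aggregation, which quantifies label dictatorship for every $K$ (§6).

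All results concern population quantities. Proofs are in the appendix.

## 2 Background and Notation

### 2.1 Per-label AUC

Let $(X,Y^{(1)},\dots,Y^{(K)})$ be an instance with $K$ binary labels. Write
$$\eta_k=\mathbb P(Y^{(k)}=1\mid X),\qquad \pi^{(k)}=\mathbb E\eta_k,\qquad v_k=\pi^{(k)}(1-\pi^{(k)}).$$
We call the random variable $\eta_k$ the *signal* of label $k$, and assume it is not constant. A label is *deterministic* if $\eta_k\in\{0,1\}$. A prime denotes an independent copy, $\|\cdot\|$ is the Euclidean norm, and $\pi$ without a superscript is $3.14\ldots$

A *scorer* is a real random variable $F=f(X,\xi)$. Here $\xi$ is an independent seed, drawn afresh for each instance, which allows random tie-breaking. With $H=\frac12+\frac12\operatorname{sgn}$, define
$$\mathrm{AUC}_k(F)=\mathbb E\big[H(F-F')\mid Y^{(k)}>Y'^{(k)}\big]=\mathbb E\big[\eta_k(1-\eta_k')H(F-F')\big]/v_k .$$

### 2.2 Gini's mean difference and ranks

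The *Gini mean difference* of an integrable variable $U$ is $G(U)=\mathbb E|U-U'|$. Exchanging the two instances in the last display gives
$$\mathrm{AUC}_k(F)-\tfrac12=\frac{\mathbb E[(\eta_k-\eta_k')\operatorname{sgn}(F-F')]}{4v_k}.$$
The best AUC for label $k$ alone is thus $\mathrm{AUC}_k^*=\frac12+G(\eta_k)/(4v_k)$ (Clémençon et al., 2008).

The *rank* of $U$ is
$$u=2\,\mathbb P(U'<U\mid U)+2\zeta\,\mathbb P(U'=U\mid U)-1,$$
where $\zeta$ is a fresh uniform variable on $[0,1]$. The rank is uniform on $[-1,1]$, and $U=Q(u)$ for a non-decreasing $Q$. Independent variables have independent ranks.

## 3 Sharing a Ranking Among Labels

### 3.1 Formal setup

Labels differ in how predictable they are, so we measure each against its own optimum.

**Definition 3.1 (Share).** The share of label $k$ under $F$ is
$$\rho_k(F)=\frac{\mathrm{AUC}_k(F)-\frac12}{\mathrm{AUC}_k^*-\frac12}=\frac{2\,\mathbb E[\eta_k\operatorname{sgn}(F-F')]}{G(\eta_k)}.\tag{1}$$
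The scorer *meets* a target $t\in[0,1]^K$ if $\rho_k(F)\ge t_k$ for all $k$.

Some assumption on dependence is needed: if $Y^{(2)}=1-Y^{(1)}$, then $\rho_1+\rho_2=0$ for every scorer.

**Definition 3.2 (Esary et al., 1967).** The signals $\eta=(\eta_1,\dots,\eta_K)$ are *associated* if $\operatorname{Cov}(\varphi(\eta),\psi(\eta))\ge0$ for all bounded, coordinatewise non-decreasing $\varphi,\psi$.

Independent signals are associated. So are non-decreasing functions of a common set of independent features, which covers the main synthetic model of Lukasik et al. (2025). We assume nothing about how the labels depend on each other given $X$.

### 3.2 Does pairwise independence suffice?

The square-root law cannot be certified by checking that the labels are independent two at a time.

**Proposition 3.3.** For $K=2^m-1$, there are $K$ balanced, deterministic, pairwise independent labels for which every scorer has $\min_k\rho_k\le 2/(K+1)$.

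## 4 The Square-Root Law

**Theorem 4.1.**

(a) Suppose the signals are associated. Every target with
$$t_1^2+\dots+t_K^2\le 3/\pi$$
is met by some scorer $F$. Moreover, $F$ can be chosen so that $S>S'\Rightarrow F>F'$ almost surely, where $S=\sum_kw_k\eta_k$ for some non-zero $w\ge0$.

(b) If the signals are independent and uniform on $[0,1]$, then every scorer has $\min_k\rho_k\le(1+o(1))\sqrt{3/(\pi K)}$ as $K\to\infty$. Hence the constant in (a) cannot be increased.

(c) For every $K$ and every target with $\sum_kt_k^2>1$, there are independent signals for which no scorer meets $t$.

Since $\sqrt{3/\pi}=0.977\ldots$, parts (a) and (c) locate the boundary of the guaranteed targets to within 2.3%, for every $K$ and in every direction. The scorer in (a) is Bayes-optimal for loss aggregation with mixing weights $w_kv_k$. If $S$ has no atoms, one may take $F=S$.

The theorem rests on the following inequality, which makes no reference to ranking.

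**Theorem 4.2.** For independent integrable random variables $U_1,\dots,U_K$,
$$G(U_1+\dots+U_K)^2\ \ge\ \frac3\pi\,\big(G(U_1)^2+\dots+G(U_K)^2\big).\tag{2}$$
No larger constant is valid for all $K$.

The proof has two steps. First, for symmetric unimodal summands, we replace the summands by Gaussians one at a time. Second, we use this special case to build a scorer whose shares do not depend on the distribution. That scorer then certifies (2) for arbitrary summands.

## 5 Distribution-Free Scorers

### 5.1 Prescribing the shares exactly

The weights in Theorem 4.1(a) depend on the distribution. For independent signals, it is enough to know the ranks.

**Theorem 5.1.** Let $t\in(0,1)^K$ satisfy $\sum_kt_k^2<3/\pi$. There are bounded, odd, increasing functions $q_k:[-1,1]\to\mathbb R$, depending only on $t$, with the following property. For all independent signals, with ranks $u_1,\dots,u_K$, and an independent standard Gaussian $Z$,
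$$\rho_k\Big(\sum_jq_j(u_j)+Z\Big)=t_k\quad\text{and}\quad\rho_k\Big(\sum_jq_j(u_j)\Big)\ge t_k\qquad\text{for all }k.$$
The same conclusion holds for any $t\in(0,1)^K$ such that, for some fixed $\lambda>1$, the target $\lambda t$ can be met under every distribution with independent signals.

A rare label and a balanced one, or a noisy label and a clean one, thus receive exactly their prescribed shares. The last sentence says that tailoring the scorer to the distribution gains nothing in the worst case, up to an arbitrarily small factor.

### 5.2 Averaging the ranks

Linear $q_k$ give a weighted Borda count, which loses little.

**Proposition 5.2.** Suppose the signals are independent. For positive weights with $\|a\|=1$, the scorer $\sum_ja_ju_j$ has $\rho_k\ge\sqrt{108/125}\;a_k$ for all $k$. With equal weights,
$$\rho_k\ge\frac1\pi\int_{\mathbb R}\Big(\frac{\sin s}{s}\Big)^{2K}ds\sim\sqrt{\frac3{\pi K}}.$$

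## 6 Contrasting Loss and Label Aggregation

With equal weights, loss aggregation and label aggregation (with linear costs) have the Bayes-optimal scorers
$$F_{\rm LoA}=\sum_k\eta_k/v_k,\qquad F_{\rm LaA}=\sum_k\eta_k$$
(Lukasik et al., 2025, Propositions 5.2 and 5.4). We leave their ties unbroken.

**Proposition 6.1.** Let $K\ge2$.

(a) For independent deterministic labels, $\min_k\rho_k(F_{\rm LaA})\ge2\binom{2K}K4^{-K}$. When all priors are $\frac12$, no scorer has a minimum share above this bound.

(b) For independent deterministic labels, $\min_k\rho_k(F_{\rm LoA})\ge1/(8K)$. If $v_k=1/(k+3)$ for all $k$, then $\rho_1(F_{\rm LoA})=O(1/K)$.

(c) For every non-zero $w\ge0$, there are independent signals, with all priors $\frac12$, for which $\min_k\rho_k(\sum_jw_j\eta_j)$ is arbitrarily close to $0$.

Parts (a) and (b) support the preference of Lukasik et al. for label aggregation. The example in (b) has Zipf-like label frequencies, under which loss aggregation serves the balanced label no better, up to a constant, than a random dictator.

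Part (c) limits that preference. For stochastic labels, no weights computed from the priors alone guarantee a positive share to every label.

## 7 Related Work

**Ranking from multiple labels.** The setting, the two aggregation objectives and the notion of label dictatorship are taken from Lukasik et al. (2025). We know of no earlier sharp bound on the simultaneously attainable per-label AUCs.

**Voting and rank aggregation.** The order $1/\sqrt K$ is familiar from the influence of one voter in a majority vote (Penrose, 1946), and Proposition 6.1(a) is a calculation of that kind. Boutilier et al. (2015) and Armstrong and Mattei (2026) find positional voting rules that are optimal on average under models of random utilities. Lederer et al. (2024) and Lederer (2025) study proportional agreement with each input ranking for arbitrary profiles. There, opposed inputs rule out any general guarantee above chance.

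**Khinchin-type inequalities.** Szarek's (1976) inequality, applied to the symmetric variables $U_k-U_k'$, gives (2) with constant $\frac12$. Latała and Oleszkiewicz (1995) treat uniform summands, for which their result gives $3/\pi$. Havrilla and Tkocz (2021, Theorem 4) treat weighted i.i.d. symmetric variables with mass at least $\frac12$ at zero. This gives constant $1$ for deterministic labels with a common prior. Mattner (2003) found the optimal lower bounds for mean absolute deviations of i.i.d. sums. Theorem 4.2 is sharp over all summands, with no restriction on their shapes.

**Borrowed tools.** Gaussian replacement is Lindeberg's method, and unimodality plays a related role in Latała and Oleszkiewicz (1995). The monotonicity in Lemma A.4 is Birnbaum's (1948) peakedness argument. The passage from independent to associated sums is due to Denuit et al. (2001). The constant $108/125$ is that of Hodges and Lehmann (1956).

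## 8 Conclusion and Future Work

Labels with associated signals can divide a budget of $3/\pi$ in squared shares in any way they choose. Under independence, a fixed function of the ranks carries out the division.

We have not found the best guarantee for each fixed $K$ in closed form. It also remains to bound the loss from estimating the signals, and to find the analogous law for top-weighted metrics.

# Appendix

## A Helper results

A variable $W$ is *symmetric unimodal* (SU) if it is symmetric and $r\mapsto\mathbb P(|W|\le r)$ is concave on $[0,\infty)$. We use three standard facts (Dharmadhikari and Joag-Dev, 1988).

- **(U1)** An SU law is a mixture of uniform laws on intervals $[-b,b]$, $b\ge0$ (Khinchin).
- **(U2)** A sum of independent SU variables is SU (Wintner).
- **(U3)** If $W$ is SU, then $\mathbb P(|W+y|\le r)$ is a non-increasing function of $|y|$. This follows from (U1).

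We begin with weights on pairs that leave every Gini mean difference unchanged.

**Lemma A.1.** Let $V,V'$ be independent and uniform on $[0,1]$. Put $x=\min(V,V')$, $y=1-\max(V,V')$ and $s=x+y$. For integers $n\ge0$, define
$$\delta_n=\partial_x\partial_y\big[xy(x+y)^n\big]=(n+1)s^n+n(n-1)\,xy\,s^{n-2}\ \ge0 .$$
If $Q$ is non-decreasing and integrable, and $\Delta=|Q(V)-Q(V')|$, then $\mathbb E[\Delta\delta_n]=\mathbb E\Delta$. Also,
$$\mathbb E\delta_n=\frac{n+3}3,\qquad \mathbb E\delta_n^2=n+1+\frac{n(n-1)}3+\frac{n^2(n-1)^2}{30(n+1)}.$$

*Proof.* The pair $(x,y)$ has density $2$ on the triangle $x,y\ge0$, $x+y\le1$. Almost surely, $\Delta=\int\mathbf 1(x<r,\ y<1-r)\,dQ(r)$. The integral of $\delta_n$ over $[0,r]\times[0,1-r]$ is $r(1-r)$ for every $n$. Hence $\mathbb E[\Delta\delta_n]$ does not depend on $n$, and $\delta_0=1$.

For the moments, write $x=s\omega$. Then $s$ has density $2s$, the variable $\omega$ is uniform on $[0,1]$, and the two are independent. Now integrate $\delta_n=s^n[n+1+n(n-1)\omega(1-\omega)]$ and its square. ∎

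**Lemma A.2 (Gaussian replacement).** Let $U$ be integrable, let $W$ be integrable and SU, and let $Z$ be standard Gaussian, with $U,U',W,Z$ independent. Then
$$\mathbb E|U-U'+W|\ \ge\ \mathbb E\big|\sqrt{3/2}\;G(U)\,Z+W\big|.$$

*Proof.* The case $G(U)=0$ is trivial, so scale to $G(U)=1$. Represent $\Delta=|U-U'|$ as in Lemma A.1. Put $\gamma=\sqrt{3/2}\,|Z|$, so that $\mathbb E\gamma=\sqrt{3/\pi}$ and $\mathbb E\gamma^2=\frac32$.

By (U1), we may take $W$ uniform on $[-b,b]$. For $b=0$ the claim is $1\ge\sqrt{3/\pi}$. For $b>0$, we have $\mathbb E|r+W|=|r|+(b-|r|)_+^2/(2b)$ for every real $r$. So we must show that $\mathbb E(b-\Delta)_+^2\ge T(b)$, where
$$T(b)=\mathbb E(b-\gamma)_+^2-2b\big(1-\sqrt{3/\pi}\big)=b^2-2b+\tfrac32-\mathbb E(\gamma-b)_+^2 .\tag{3}$$

**The range $b\ge2$.** Let $z_b=b-3(1-s)$, so that $\mathbb Ez_b^2=b^2-2b+\frac32$. Let $\delta$ be a finite non-negative combination of the $\delta_n$. Lemma A.1, applied to $\Delta$ and to $|3V-3V'|=3(1-s)$, gives $\mathbb E[(b-\Delta)\delta]=\mathbb E[z_b\delta]$. Since $r_+^2\ge2r\delta-\delta^2$ for all real $r$,
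$$\mathbb E(b-\Delta)_+^2\ \ge\ b^2-2b+\tfrac32-\mathbb E(z_b-\delta)^2 .$$
By (3), it suffices to find $\delta$ with $\mathbb E(z_b-\delta)^2\le\mathbb E(\gamma-b)_+^2$.

For $b\ge3$, take $\delta=z_b=(b-3)\delta_0+\frac32\delta_1$.

For $2\le b\le3$, we have $z_b=(3-b)z_2+(b-2)z_3$. Take $\delta=(3-b)\frac{105}{167}\delta_2+(b-2)z_3$. From $\mathbb E[z_2\delta_2]=\frac73$ and $\mathbb E\delta_2^2=\frac{167}{45}$,
$$\mathbb E(z_b-\delta)^2=\Big(\frac32-\frac{245}{167}\Big)(3-b)^2\le0.033\,(3-b)^2 .$$
At $2.1$, the standard Gaussian upper tail is $0.01786\ldots$ and the density is $0.04398\ldots$ The event $A=\{|Z|>2.1\}$ therefore has $\mathbb P(A)>0.035$ and $\mathbb E[\gamma\mid A]>3.01$. Jensen's inequality on $A$ gives $\mathbb E(\gamma-b)_+^2\ge0.035\,(3-b)^2$, as required.

**The range $b\le2$.** By Cauchy–Schwarz and Lemma A.1,
$$\mathbb E(b-\Delta)_+^2\ge L_n(b):=\frac{(b\,\mathbb E\delta_n-1)_+^2}{\mathbb E\delta_n^2}.$$
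We use
$$L_2=\frac{5(5b-3)_+^2}{167},\qquad L_3=\frac{10(2b-1)_+^2}{63},\qquad L_5=\frac{(8b-3)_+^2}{134}.$$
The density of $\gamma$ is $ce^{-r^2/3}$ on $r\ge0$, with $c=2/\sqrt{3\pi}\in(0.6514,0.65148)$. Also, $2(1-\sqrt{3/\pi})>0.04558$.

Bounding the density by $c$ gives $134\,T(b)\le29.1b^3-6.1b$. This is non-positive for $b\le\frac38$. For $\frac38\le b\le1.2$,
$$134\,(L_5-T)\ge(8b-3)^2+6.1b-29.1b^3=(b-\tfrac12)^2(34.9-29.1b)+0.275(1+b)>0,$$
because the first term on the right is at least $-0.01$.

Next, the bound $e^{-r}\le1-r+r^2/2$ for $r\ge0$ gives
$$T(b)\le0.65148\Big(\frac{b^3}3-\frac{b^5}{90}+\frac{b^7}{1890}\Big)-0.04558\,b .$$
Substitution yields the following values.

| $b$ | $T(b)$ | $L_3(b)$ | $L_2(b)$ |
|---|---|---|---|
| $1.2$ | $<0.304$ | $>0.311$ | |
| $1.7$ | $<0.901$ | $>0.914$ | $>0.905$ |
| $2$ | $<1.459$ | | $>1.467$ |

Finally, $T''(b)=2\,\mathbb P(\gamma<b)$ is increasing and is at least $2c(b-b^3/9)$. Hence
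$$T''>1.31>\tfrac{80}{63}=L_3''\ \text{ on }[1.2,1.7],\qquad T''>1.50>\tfrac{250}{167}=L_2''\ \text{ on }[1.7,2].$$
So $L_3-T$ and $L_2-T$ are concave on these respective intervals. They are positive at the endpoints by the table, and hence throughout. ∎

**Corollary A.3.** Inequality (2) holds when every $U_k$ is SU.

*Proof.* In $\mathbb E|\sum_k(U_k-U_k')|$, replace the terms $U_k-U_k'$ one at a time by independent centered Gaussians of variance $\frac32G(U_k)^2$. At each step the other terms have an SU sum, by (U2). By Lemma A.2, the expectation never increases. Its final value is $\big(\frac3\pi\sum_kG(U_k)^2\big)^{1/2}$. ∎

We now turn to additive scorers. Let $u_1,\dots,u_K$ be independent and uniform on $[-1,1]$, and let $Z$ be an independent standard Gaussian. For bounded, odd, non-decreasing $q_1,\dots,q_K$, put
$$F=\sum_jq_j(u_j)+Z,\qquad B_k=F-F'-q_k(u_k),\qquad\Psi_k(r)=\mathbb P(|B_k|\le r).$$
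The variable $B_k$ is symmetric, atomless and independent of $u_k$. So $\mathbb E[\operatorname{sgn}(F-F')\mid u_k=u]$ is odd in $u$, and equals $\Psi_k(q_k(u))$ for $u\ge0$. For any integrable $U=Q(u_k)$ with $Q$ non-decreasing, it follows that
$$\begin{aligned}2\,\mathbb E[U\operatorname{sgn}(F-F')]&=\int_0^1\big(Q(u)-Q(-u)\big)\,\Psi_k(q_k(u))\,du,\\ G(U)=2\,\mathbb E[Uu_k]&=\int_0^1\big(Q(u)-Q(-u)\big)\,u\,du .\end{aligned}\tag{4}$$
The factor $Q(u)-Q(-u)$ is non-negative. Formula (4) also holds without $Z$, provided $B_k$ is atomless.

**Lemma A.4 (Fixed point).** Let $t\in(0,1)^K$ and $\lambda>1$. Suppose that
$$G\Big(\sum_kW_k\Big)\ge\lambda\sum_kt_k\,G(W_k)\tag{5}$$
for all independent, bounded, non-constant SU variables $W_k$. Then there are bounded, odd, increasing $q_k$ such that each $q_k(u_k)$ is SU and
$$\Psi_k(q_k(u))=t_ku\qquad\text{for all }k\text{ and all }u\in[0,1].$$

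*Proof.* Start from $q_k^0=0$. Let $F^n,B_k^n,\Psi_k^n$ be the objects defined by $q^n$. Since $B_k^n$ contains the independent summand $Z-Z'$, the function $\Psi^n_k$ is a $1$-Lipschitz increasing bijection from $[0,\infty)$ to $[0,1)$. Set
$$q_k^{n+1}(u)=(\Psi_k^n)^{-1}(t_ku)\qquad(0\le u\le1),$$
and extend it to an odd function. It is increasing, and it is bounded because $t_k<1$.

*The iterates are SU.* If every $q_j^n(u_j)$ is SU, then $\Psi_k^n$ is concave by (U2). So $\mathbb P(|q_k^{n+1}(u_k)|\le r)=\min(\Psi_k^n(r)/t_k,1)$ is concave too.

*The iterates increase on $[0,1]$.* Clearly $q^1\ge q^0$. Suppose $q^n\ge q^{n-1}$. Pass from $B_k^{n-1}$ to $B_k^n$ by changing one summand at a time. Each change enlarges the absolute value of that summand, while the others have an independent SU sum. By (U3), $\Psi_k^n\le\Psi_k^{n-1}$, and so $q^{n+1}\ge q^n$.

*The iterates are uniformly bounded.* By monotonicity, $\Psi_k^n(q_k^n(u))\le\Psi_k^n(q_k^{n+1}(u))=t_ku$. Expand $G(F^n)=\mathbb E[(F^n-F^{n\prime})\operatorname{sgn}(F^n-F^{n\prime})]$ over the summands, and apply (4) with $Q=q_k^n$. For $n\ge1$, this gives
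$$G(F^n)\le\sum_kt_k\,G\big(q_k^n(u_k)\big)+G(Z)\le\frac{G(F^n)}\lambda+G(Z).$$
The second step uses (5), together with $G(F^n-Z)\le G(F^n)$, which is Jensen's inequality. Hence $G(F^n)\le C:=\lambda G(Z)/(\lambda-1)$.

Jensen's inequality also gives $\mathbb E|B_k^n|\le G(F^n)$. By Markov's inequality,
$$1-t_k=\mathbb P\big(|B_k^n|>q_k^{n+1}(1)\big)\le C/q_k^{n+1}(1).$$
Thus $|q_k^n|\le C/(1-t_k)$ for all $n$.

*The limit.* The iterates converge pointwise to bounded, odd, non-decreasing functions $q_k$. Then $B_k^n\to B_k$ almost surely, so $\Psi_k^n\to\Psi_k$ pointwise. The common Lipschitz bound lets us pass to the limit in $\Psi_k^n(q_k^{n+1}(u))=t_ku$. The resulting identity shows that $q_k$ is strictly increasing. Since $\Psi_k$ is concave, it also shows that $q_k(u_k)$ is SU. ∎

## B Proofs of results in body

**Proof of Theorem 4.2.** Fix $t\in(0,1)^K$ with $\|t\|<\sqrt{3/\pi}$. By Corollary A.3 and Cauchy–Schwarz, (5) holds with $\lambda=\sqrt{3/\pi}/\|t\|$. Take the $q_k$ of Lemma A.4, and form $F$ from the ranks $u_k$ of the $U_k$. By (4),
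$$G\Big(\sum_kU_k\Big)\ge\sum_k\mathbb E[(U_k-U_k')\operatorname{sgn}(F-F')]=\sum_kt_k\,G(U_k).$$
Taking the supremum over $t$ gives (2).

For sharpness, let the $U_k$ be uniform on $[0,1]$, so that $G(U_k)=\frac13$ and $\operatorname{Var}(U_k-U_k')=\frac16$. By the central limit theorem and uniform integrability,
$$G\Big(\sum_kU_k\Big)\sim\sqrt{\frac2\pi\cdot\frac K6}=\frac13\sqrt{\frac{3K}\pi}.\tag{6}$$
So (2) is asymptotically an equality. ∎

**Proof of Theorem 5.1.** Under the first hypothesis, we have just verified (5).

Under the second, let $W_k$ be as in Lemma A.4. Take as signals increasing affine images of the $W_k$ in $[0,1]$, and let $F$ meet $\lambda t$. Shares are unchanged by such affine maps, so $G(\sum_kW_k)\ge\sum_k\rho_k(F)G(W_k)$. This gives (5).

In both cases, take the $q_k$ of Lemma A.4. Then (1) and (4) give $\rho_k=t_k$. Removing $Z$ can only increase $\Psi_k$, by (U2) and (U3), and leaves $B_k$ atomless. So (4) gives $\rho_k\ge t_k$ for the scorer without $Z$. ∎

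**Proof of Theorem 4.1.** For $a\ge0$, let $S_a=\sum_ka_k\eta_k/G(\eta_k)$. By (1), for any joint law of the signals,
$$a\cdot\rho(F)=\mathbb E[(S_a-S_a')\operatorname{sgn}(F-F')]\le G(S_a).\tag{7}$$
Equality holds exactly when $S_a>S_a'\Rightarrow F>F'$ almost surely.

(a) We first show that $G(S_a)\ge\sqrt{3/\pi}\,\|a\|$. Let $U_k=a_k\eta_k/G(\eta_k)$. Let $\tilde U_k$ have the same law as $U_k$ and be independent of everything else, and put $\tilde S=\sum_k\tilde U_k$.

Write $A=U_1+\dots+U_{k-1}$. For every real $m$, association gives
$$\begin{aligned}\mathbb E(A+U_k-m)_+&=\int\mathbb P(A>r,\ U_k>m-r)\,dr\\&\ge\int\mathbb P(A>r)\,\mathbb P(U_k>m-r)\,dr=\mathbb E(A+\tilde U_k-m)_+ .\end{aligned}$$
By induction on $k$, conditioning on $\tilde U_k$, we obtain $\mathbb E(S_a-m)_+\ge\mathbb E(\tilde S-m)_+$. The means agree, so $\mathbb E|S_a-m|\ge\mathbb E|\tilde S-m|$ for all $m$. Applying this to each of the two copies, and then Theorem 4.2, gives $G(S_a)\ge G(\tilde S)\ge\sqrt{3/\pi}\,\|a\|$.

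Next, the set $\mathcal S$ of attainable share vectors is convex and compact. Indeed, if $R$ is the rank of $F$, then $\rho_k(F)=2\,\mathbb E[\eta_kR]/G(\eta_k)$. Conversely, any coupling of $\eta$ with a uniform $R$ on $[-1,1]$ is realized by the scorer that draws $R$ from its conditional law given $\eta$. Thus $\mathcal S$ is a continuous affine image of the convex, weakly compact set of these couplings.

By the minimax theorem, $a\cdot(\rho-t)$ has a saddle point $(\rho^*,a^*)$, where $\rho$ maximizes over $\mathcal S$ and $a$ minimizes over the probability simplex. By (7), its value is
$$G(S_{a^*})-a^*\cdot t\ \ge\ \big(\sqrt{3/\pi}-\|t\|\big)\|a^*\|\ \ge\ 0.$$
Hence $\rho^*\ge t$. A scorer with shares $\rho^*$ attains equality in (7) at $a^*$, so it respects the order of $S_{a^*}$.

(b) By (7) and (6), $\sum_k\rho_k(F)\le3\,G(\sum_k\eta_k)\sim\sqrt{3K/\pi}$.

(c) Let the signals be independent, each an average of $N$ independent uniform variables on $[0,1]$. By the central limit theorem and uniform integrability, $G(S_t)\to\|t\|$ as $N\to\infty$. If $F$ meets $t$, then (7) gives $\|t\|^2\le G(S_t)$. When $\|t\|>1$, this fails for large $N$. ∎

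**Proof of Proposition 3.3.** Let $X$ be uniform on $\{0,1\}^m$, and let the labels be its $K$ non-trivial parities. They are balanced and pairwise independent, with $G(\eta_k)=\frac12$. Their sum is $0$ if $X=0$, and $(K+1)/2$ otherwise. Its Gini mean difference is therefore $K/(K+1)$, and (7) gives $\sum_k\rho_k\le2K/(K+1)$. ∎

**Proof of Proposition 5.2.** Use (4) with $q_k(u)=a_ku$ and no Gaussian term. By (U2), $\Psi_k$ is concave, so $\Psi_k(a_ku)\ge u\,\Psi_k(a_k)$ on $[0,1]$. Hence $\rho_k\ge\Psi_k(a_k)$.

Let $p$ be the density of $F$. The continuous density of $F-F'=a_ku_k+B_k$ at $0$ equals both $\int p^2$ and $\Psi_k(a_k)/(2a_k)$. Therefore
$$\rho_k\ge2a_k\int p^2 .$$
Hodges and Lehmann (1956) proved that every density with variance $\sigma^2$ satisfies $12\sigma^2(\int p^2)^2\ge108/125$. Here $\sigma^2=\frac13$, which gives the first claim. For equal weights, Plancherel's theorem turns $2a_k\int p^2$ into the stated integral, and Laplace's method gives its asymptotics. ∎

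**Proof of Proposition 6.1.** For independent deterministic labels and positive weights $w$, put $S=\sum_{j\ne k}w_jY^{(j)}$ and $D=S-S'$. Since $\mathrm{AUC}^*_k=1$ and $D$ is symmetric, the scorer $\sum_jw_jY^{(j)}$ has
$$\rho_k=\mathbb E\operatorname{sgn}(w_k+D)=\mathbb P(-w_k<D\le w_k).$$
The characteristic function of $D$ is $\phi(s)=\prod_{j\ne k}\big(1-2v_j(1-\cos w_js)\big)$. Each factor lies in $[0,1]$, because $v_j\le\frac14$.

(a) With $w_j=1$, each factor is at least $\cos^2(s/2)$. By Fourier inversion,
$$\rho_k=\frac1{2\pi}\int_{-\pi}^\pi(1+\cos s)\,\phi(s)\,ds\ \ge\ \frac1\pi\int_{-\pi}^\pi\cos^{2K}(s/2)\,ds=2\binom{2K}K4^{-K}.$$
If all priors are $\frac12$, equality holds for every $k$. In that case $F_{\rm LaA}$ also maximizes $\sum_k\rho_k$, by (7), so no scorer has a larger minimum.

(b) Now $w_j=1/v_j\ge4$, so $\rho_k\ge\mathbb P(|D|<4)$. Let $m$ be the value of $S$ when each label takes a most likely value. Then
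$$\mathbb E|S-m|\le\sum_{j\ne k}\frac{\min(\pi^{(j)},1-\pi^{(j)})}{v_j}\le2K,$$
so $S\in[m-4K,m+4K)$ with probability at least $\frac12$. Cut this interval into $2K$ half-open pieces of length $4$. By Cauchy–Schwarz, $S$ and $S'$ fall in the same piece with probability at least $1/(8K)$.

For the example, $w_1=4$ and the other weights are $5,\dots,N$, where $N=K+3$. By Fourier inversion, $\rho_1\le\frac8\pi\int_0^\pi\phi$.

For $1/N\le s\le\pi$, let $M=\max(5,\lceil1/s\rceil)$. Then $M\le N$ and $1\le Ms\le16$. Summation by parts gives
$$\Big|\sum_{j=M}^N\frac{\cos js}j\Big|\le\frac1{M\sin(s/2)}\le\pi .$$
Since $\sum_{j=M}^N1/j\ge\log(Ns/16)$,
$$\phi(s)\le\exp\Big(-2\sum_{j=M}^N\frac{1-\cos js}j\Big)\le e^{2\pi}\Big(\frac{16}{Ns}\Big)^2 .$$
Together with $\phi\le1$ on $[0,1/N]$, this gives $\rho_1=O(1/K)$.

(c) Choose $i$ with $w_i>0$. With independent uniform $u_j$ on $[-1,1]$, set $\eta_i=(1+u_i)/2$, and $\eta_k=(1+\varepsilon u_k)/2$ for $k\ne i$. Let $F=\sum_jw_j\eta_j$. For $k\ne i$, dominated convergence as $\varepsilon\downarrow0$ gives
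$$\rho_k(F)=3\,\mathbb E[u_k\operatorname{sgn}(F-F')]\ \longrightarrow\ 3\,\mathbb E[u_k\operatorname{sgn}(u_i-u_i')]=0 .\qquad∎$$
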